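# Differential Privacy for Colluding Analysts: Near-Optimal Rates via Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who answers statistical queries for many analysts holds two kinds of secrets: the records, and the questions each analyst asks. Hsu, Roth and Ullman (STOC 2013) protected both with error $\tilde O(n^{-1/3})$ on $n$ records, even when all other analysts collude. They asked whether the $\tilde O(n^{-1/2})$ rate of ordinary private query release can be reached. We show that it cannot: the optimal rate is $\tilde\Theta(n^{-2/5})$. More generally, for large data universes we determine the optimal error up to logarithmic factors for every number of analysts, every number of queries per analyst, and every $\varepsilon\le1$. Our *upper bound* treats query release as a bilevel problem in which each analyst owns an inner variable that is hidden from the others. Our *lower bound* is a fingerprinting argument showing that any overly accurate mechanism exposes either a record or an analyst.

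## 1 Introduction

Query release is a basic task in *differential privacy* (DP) [5]. Given a data set $Z=(z_1,\dots,z_n)\in\mathcal Z^n$, a curator must estimate
$$\frac1n\sum_{r=1}^n q(z_r)$$
for each of many *linear queries* $q:\mathcal Z\to[-1,1]$. Private multiplicative weights [10] does so with error $\tilde O(1/\sqrt{\varepsilon n})$, and this is optimal [1, 4].

Such mechanisms coordinate their answers, so the answer to one query carries information about the others. This matters when the queries come from competing firms or research groups. Dwork, Naor and Vadhan [6] showed that coordination is unavoidable once there are many more than $n^2$ queries. They also gave a mechanism with error $\tilde O(n^{-1/4})$ that hides from each analyst what the others asked, provided that the analysts do not collude.

Hsu, Roth and Ullman [12] allowed collusion. Suppose that $m$ analysts each submit $k$ queries, and that $\varepsilon$ is constant. They obtained error $\tilde O(n^{-1/2})$ when the coalition must learn little about any *single query* of the remaining analyst. To hide that analyst's *entire list*, which they call one-analyst-to-many-analyst privacy, they needed error
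$$\tilde O(n^{-1/3}).\tag{1}$$
We refer to this stronger guarantee as *analyst privacy*. We know of no later improvement on (1), and of no lower bound that separates this problem from ordinary query release. The following question was left open in [12].

> **Question 1.** Is error $\tilde O(n^{-1/2})$ compatible with both data privacy and analyst privacy?

**Contribution 1.** The answer is no. Define
$$\rho:=\min\left\{1,\ \frac{\sqrt{mk}}{\varepsilon n},\ \frac{m^{1/4}}{\sqrt{\varepsilon n}},\ \frac{k^{1/8}}{\varepsilon^{3/4}\sqrt n},\ \frac1{\varepsilon^{3/5}n^{2/5}}\right\}.\tag{2}$$
In Section 3.2 we show that every mechanism with both guarantees has error $\Omega(\rho)$. For constant $\varepsilon$, this is $\Omega(n^{-2/5})$ as soon as $m\ge n^{2/5}$ and $k\ge n^{4/5}$. Protecting the analysts therefore has a *polynomial* cost.

This lower bound is smaller than (1), which raises a second question.

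> **Question 2.** What is the optimal error under both privacy constraints?

**Contribution 2.** In Section 3.1 we give a mechanism with error $\tilde O(\rho)$ and running time polynomial in $n,m,k,|\mathcal Z|$. It improves (1) to $\tilde O(n^{-2/5})$ and matches our lower bound in all of $n,m,k,\varepsilon$, up to logarithmic factors.

### 1.1 Technical overview

**Techniques for the upper bound.** We start from an idea of Lowy and Liu [16] in private bilevel optimization. They leave the inner solution unprivatized, bound the sensitivity of the gradient that it passes to the outer problem, and add noise only at the outer level. The inner dimension then drops out of their error bound.

We apply this principle with the *analyst* as the unit of privacy. For a target error $O(\alpha)$, let $\kappa=\min\{k,\alpha^{-2}\}$, let $p_Z$ be the empirical distribution, and let $Q_i$ be the list of analyst $i$. Consider
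$$\min_{x\in\Delta(\mathcal Z)}\ \sum_{i=1}^m\ \min_{\|y_i\|_1\le\alpha\sqrt\kappa}\ \max_{q\in\pm Q_i}\big[\langle q,p_Z-x-y_i\rangle-6\alpha\big]_+ .\tag{3}$$
The outer variable $x$ is a synthetic distribution shared by everyone. The inner variable $y_i$ is a personal correction. It may reveal a great deal about $Q_i$, but no other analyst sees it. Analyst $i$ affects the outer level only through an accumulated gradient $H_i$, so we pay for $\|H_i\|_\infty$, however many queries went into $H_i$.

The theorems of [16] require a strongly convex inner problem and do not apply to (3). We instead control the sensitivity by retiring an analyst when $\|H_i\|_\infty$ reaches a cap, and serving that analyst separately. The inner variable is what makes retirement rare. Reaching a cap $B$ certifies progress of order $\alpha\sqrt\kappa B$ at the outer level, compared with $\alpha B$ without it.

Two other ingredients come from [12]: solving a game by multiplicative weights with sampled actions, and serving a few leftover analysts separately. Computing each output from a common private signal is the billboard argument of [11].

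**Techniques for the lower bound.** We use fingerprinting in its score-function form [1, 2, 7], which has previously been applied to Gaussian covariances [14]. In our instance, the *queries are random as well as the data*. Their truth tables are the signs of correlated Gaussians, and the correct answers are encoded in the correlations.

We arrange that the queries of any one analyst are independent of each other. Information about the answers then lies only in correlations with the records or with other analysts. The score accordingly splits into one term per record and one term per analyst. Data privacy bounds the first kind of term, analyst privacy bounds the second, and accuracy forces their sum to be large.

## 2 Preliminaries

**Notation and assumptions.** The universe $\mathcal Z$ is finite, $\Delta(\mathcal Z)$ is the set of distributions on it, and $e_u$ is the point mass at $u$. We view queries as vectors in $[-1,1]^{\mathcal Z}$, so the true answer to $q$ is $\langle q,p_Z\rangle$. The list $\pm Q_i$ consists of the $k$ queries of analyst $i$ and their negations.

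We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_{L^s}=(\mathbb E|X|^s)^{1/s}$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides powers of $\log(nmk|\mathcal Z|/\delta)$.

**Assumption 2.1.** The parameters satisfy $1/n\le\varepsilon\le1$ and $0<\delta\le1/100$.

A mechanism maps $(Z,Q_1,\dots,Q_m)$ to $m$ lists of answers and gives list $i$ to analyst $i$. It is *$\alpha$-accurate* if, on every input, all $mk$ answers have error at most $\alpha$ with probability at least $0.99$.

**Differential privacy.** Write $X\approx_{\varepsilon,\delta}X'$ if $\mathbb P(X\in E)\le e^\varepsilon\mathbb P(X'\in E)+\delta$ for every event $E$, and likewise with $X$ and $X'$ exchanged.

**Definition 2.2** (Data and analyst privacy [5, 12]).

1. A mechanism is *$(\varepsilon,\delta)$-data private* if replacing one record leaves its full output $\approx_{\varepsilon,\delta}$-close.
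2. It is *$(\varepsilon,\delta)$-analyst private* if, for every $i$, replacing $Q_i$ by any other list leaves the joint output to all analysts other than $i$ $\approx_{\varepsilon,\delta}$-close.

The second condition is joint differential privacy [15] with respect to the analysts. Appendix A contains the privacy tools that we need.

## 3 Private query release for many analysts

This section establishes the following characterization.

**Theorem 3.1** (Optimal error, informal). *For large $\mathcal Z$ and small $\delta$, the least error attainable under $(\varepsilon,\delta)$-data privacy and $(\varepsilon,\delta)$-analyst privacy is $\tilde\Theta(\rho)$.*

Theorems 3.4 and 3.5 give the precise statements.

### 3.1 A bilevel algorithm and error upper bounds

Fix $\alpha\in[1/n,1/6]$. Let $\Lambda=\lceil C_0\log(nmk|\mathcal Z|/\delta)\rceil$ for a sufficiently large absolute constant $C_0$, and set
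$$\kappa=\min\{k,\alpha^{-2}\},\qquad \eta=\frac{\alpha}{24\Lambda},\qquad T=\Big\lceil\frac{2\Lambda}{\eta\alpha}\Big\rceil,\qquad \lambda=\frac{\varepsilon\alpha}{\Lambda^3\sqrt\kappa}.\tag{4}$$
The inner variables are gradients of the function
$$\Omega(H)=\alpha\kappa\,\log\Big(\frac1{|\mathcal Z|}\sum_{u\in\mathcal Z}\cosh\frac{H(u)}{\sqrt\kappa}\Big),\qquad H\in\mathbb R^{\mathcal Z}.$$
Since $|\sinh|\le\cosh$, we have $\|\nabla\Omega(H)\|_1\le\alpha\sqrt\kappa\le1$.

To serve one analyst alone, we use the following standard routine [5, 9, 10].

**Solo$(Z,Q_i)$.** If $k\le\alpha^{-2}$, add independent Laplace noise of scale $\alpha/\Lambda$ to each true answer. Otherwise, let $w_1\in\Delta(\mathcal Z)$ be uniform and $L=\lceil2\Lambda/\alpha^2\rceil$. For $l=1,\dots,L$, draw $q_l\in\pm Q_i$ with probability proportional to $\exp(\frac\Lambda\alpha\langle q_l,p_Z-w_l\rangle)$, and set $w_{l+1}\propto w_le^{\alpha q_l}$. Answer each query on $\frac1L\sum_{l=1}^Lw_l$.

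---

**Algorithm 1: Bilevel query release**

**Input:** $Z$, lists $Q_1,\dots,Q_m$, and $\alpha$.

Mark every analyst active, and set $H_{i,0}=0$ and $R_{i,0}(q)=0$ for $q\in\pm Q_i$.

**For** $t=1,\dots,T$:

1. *Outer level.* Draw $u_t$ from $x_t\propto\exp\big(\lambda\sum_{i=1}^mH_{i,t-1}\big)$.
2. *Inner level.* For each active analyst $i$, using independent randomness:
   - Set $y_{i,t}=\nabla\Omega(H_{i,t-1})$.
   - Draw $q_{i,t}\in\pm Q_i\cup\{\bot\}$, giving weight $1$ to $\bot$ and weight $\exp(\eta R_{i,t-1}(q)-\Lambda)$ to each $q$.
   - Set $H_{i,t}=H_{i,t-1}+q_{i,t}$, where $\bot$ counts as the zero vector.
   - Set $R_{i,t}(q)=R_{i,t-1}(q)+\langle q,p_Z-e_{u_t}-y_{i,t}\rangle-6\alpha$ for all $q\in\pm Q_i$.
   - If $\|H_{i,t}\|_\infty\ge2\Lambda\sqrt\kappa$, retire analyst $i$. Its $H_i$ and $R_i$ stay fixed from then on.

**Output:** Each active analyst draws $q_{i,T+1}$ by the same rule. If $q_{i,T+1}=\bot$, answer each $q\in Q_i$ with $\frac1T\sum_{t=1}^T\langle q,e_{u_t}+y_{i,t}\rangle$. Serve every other analyst, including those who retired, with Solo.

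---

The curator performs all these steps, and analysts see only their own answers. Step 1 is an exponential mechanism [17] whose sensitivity is controlled by the cap.

**Lemma 3.2** (Sensitivity of the outer level). *Fix $Z$, all inner-level randomness, and $u_1,\dots,u_{t-1}$. Replacing one list $Q_i$ changes each $\log x_t(u)$ by at most $12\varepsilon\alpha/\Lambda^2$.*

Call a draw $q_{i,t}\ne\bot$ a *play*. The main work is to show that plays and calls to Solo are both rare, however large $m$ is.

**Lemma 3.3** (Few plays and few calls to Solo). *On every input, with probability at least $1-(T+2)e^{-\Lambda}$, Algorithm 1 makes at most $3\Lambda/(\lambda\alpha)$ plays and at most $3/(\lambda\alpha\kappa)$ calls to Solo.*

Together, the two lemmas give our upper bound.

**Theorem 3.4** (Error upper bound). *Under Assumption 2.1, there is an $(\varepsilon,\delta)$-data private and $(\varepsilon,\delta)$-analyst private mechanism whose answers all have error at most $7\Lambda^4\rho$ with probability at least $1-\delta$. Its running time is $\mathrm{poly}(n,m,k,|\mathcal Z|,\log(1/\delta))$.*

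The proofs are in Appendix B. The mechanism runs Solo for everyone when the second or third term of (2) is the smallest. It runs Algorithm 1 when the fourth or fifth term is the smallest.

### 3.2 Error lower bounds

The next result shows that each regime of (2) is necessary.

**Theorem 3.5** (Error lower bound). *Suppose that Assumption 2.1 holds, $\delta\le\varepsilon/(100n)$, and $|\mathcal Z|\ge5n^2$. Every $\alpha$-accurate mechanism that is $(\varepsilon,\delta)$-data private and $(\varepsilon,\delta)$-analyst private satisfies $\alpha\gtrsim\rho$. This holds even if all queries take values in $\{\pm1\}$.*

The proof is in Appendix C.

**Remark 3.6** (Scope of the separation). The theorem places no restriction on running time. It also applies to interactive mechanisms and to mechanisms for general low-sensitivity queries, since these can answer fixed lists of linear queries.

**Remark 3.7** (When sharing helps). Take $\varepsilon=1$ and $k\ge n$. For $m\le n^{2/5}$, the optimal error is $\tilde\Theta(m^{1/4}/\sqrt n)$, so serving the analysts independently is essentially optimal. Beyond that point, further analysts cost only logarithmic factors.

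## 4 Conclusion and discussion

We determined, up to logarithmic factors, the error of linear query release when each analyst's whole list must be hidden from a coalition of all the others. The worst-case exponent is $2/5$, which answers the question of [12] negatively and improves their upper bound. Three questions remain. (1) Can $\tilde O(n^{-2/5})$ be attained for *interleaved, adaptively chosen* queries? (2) What is the optimal rate under *pure* DP? (3) How does the rate depend on the *size of the coalition*? Our lower bound uses the answers of all other analysts at once.

# Appendix

## A More privacy preliminaries

The first lemma is a composition theorem in which the outcome $\bot$ is free. It is a form of the target-charging principle of [3], and we include a proof.

**Lemma A.1** (Composition with a free outcome). *Let $P,P'$ be laws of a sequence of outcomes of bounded length. Suppose that, given any history, the two laws of the next outcome have likelihood ratio in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. Call a step charged if these two laws differ and the outcome is not $\bot$. Let $\varepsilon,\delta\in(0,1]$ and $W\ge\ell:=\log(2/\delta)$. If*
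$$P(\text{more than }W\text{ steps are charged})\le\delta/2\qquad\text{and}\qquad\varepsilon_0^2W\ell\le\varepsilon^2/256,$$
*then $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$.*

*Proof.* Let $a=2\ell/\varepsilon\ge1$ and $b=64a^2\varepsilon_0^2$. The hypotheses give $a\varepsilon_0\le1/8$, so $b\le1$.

Fix a history at which the two laws differ. Write their likelihood ratio as $1+D$, and let $\pi$ be the $P'$-probability of an outcome other than $\bot$. Then $|D|\le2\varepsilon_0$ and $\mathbb E_{P'}D=0$. It follows that $(1-\pi)|D(\bot)|\le2\varepsilon_0\pi$, and hence $\mathbb E_{P'}D^2\le8\varepsilon_0^2\pi$.

Since $(a+1)|D|\le1/2$, Bernoulli's inequality and Taylor's theorem give
$$\tfrac12\le(1+D)^{a+1}\le1+(a+1)D+2a^2D^2.$$
Therefore
$$\mathbb E_P\big[(1+D)^ae^{-b\mathbf 1\{\text{charged}\}}\big]\le1+16a^2\varepsilon_0^2\pi-\tfrac12(1-e^{-b})\pi\le1.$$
At a history where the laws agree, this expectation equals $1$.

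Multiplying over the steps shows that $(dP/dP')^a\exp(-b\cdot\#\text{charged})$ has $P$-expectation at most $1$. By Markov's inequality and the bound on charged steps, with $P$-probability at least $1-\delta$,
$$\log\frac{dP}{dP'}\le\frac{\ell+bW}a=\frac\varepsilon2+\frac{128\,\varepsilon_0^2W\ell}\varepsilon\le\varepsilon.\qquad\blacksquare$$

The second lemma is the usual comparison step in fingerprinting proofs.

**Lemma A.2** (Comparing expectations). *Let $X\approx_{\varepsilon,\delta}X'$ be real random variables, with $\varepsilon\le1$, $\delta>0$, and $\|X\|_{L^4},\|X'\|_{L^4}\le\sigma$. Then*
$$|\mathbb EX-\mathbb EX'|\lesssim\varepsilon\,\mathbb E|X'|+\delta^{3/4}\sigma.$$

*Proof.* For $t>0$,
$$|\mathbb P(X>t)-\mathbb P(X'>t)|\le2\varepsilon\,\mathbb P(X'>t)+\delta.$$
Integrate this over $0<t\le\delta^{-1/4}\sigma$. For larger $t$, bound both probabilities by $\sigma^4/t^4$. Apply the same argument to $-X$ and $-X'$. $\blacksquare$

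## B Proofs for Section 3.1

Throughout this appendix, $\Lambda$ exceeds any fixed constant by our choice of $C_0$. From (4), we have $T\le49\Lambda^2/\alpha^2$, $\eta T\le3\Lambda/\alpha$, and $\lambda\le\eta\le\alpha/16$.

### B.1 Sensitivity of the outer level

*Proof of Lemma 3.2.* For $j\ne i$, the vector $H_{j,t-1}$ is determined by $Z$, $Q_j$, the randomness used for analyst $j$, and $u_1,\dots,u_{t-1}$. It is therefore unchanged.

The retirement rule ensures that $\|H_{i,t-1}\|_\infty\le2\Lambda\sqrt\kappa+1\le3\Lambda\sqrt\kappa$ under either list. Each exponent in $x_t$ thus moves by at most $6\lambda\Lambda\sqrt\kappa=6\varepsilon\alpha/\Lambda^2$. The logarithm of the normalizing constant moves by at most the same amount. $\blacksquare$

### B.2 Counting plays and calls to Solo

*Proof of Lemma 3.3.* Let $N_t$ be the number of plays in round $t$, and define
$$\Psi_{i,t}=\log\Big(1+\sum_{q\in\pm Q_i}e^{\eta R_{i,t}(q)-\Lambda}\Big).$$
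We track the potential
$$\Gamma_t=\frac{\mathrm{KL}(p_Z\|x_{t+1})}\lambda+\sum_{i=1}^m\Big(\frac{\Psi_{i,t}}\eta+\Omega(H_{i,t})\Big)+\alpha\sum_{s\le t}N_s.$$
All its terms are nonnegative, and $\lambda\Gamma_0\le\log|\mathcal Z|+2mke^{-\Lambda}\le\Lambda$.

**Change in one round.** Condition on the first $t-1$ rounds. Sums over $i$ now range over active analysts. Let $\bar q_i=\mathbb Eq_{i,t}$, let $\pi_i$ be the probability that analyst $i$ plays, and put $\bar N_t=\sum_i\pi_i$. Since $\pi_i=1-e^{-\Psi_{i,t-1}}\le\Psi_{i,t-1}$,
$$\bar N_t\le\eta\Gamma_{t-1}.\tag{5}$$

For the outer level, $\|\sum_iq_{i,t}\|_\infty\le N_t$, so Hoeffding's lemma gives
$$\frac{\mathrm{KL}(p_Z\|x_{t+1})-\mathrm{KL}(p_Z\|x_t)}\lambda\le-\sum_i\langle q_{i,t},p_Z-x_t\rangle+\frac{\lambda N_t^2}2.\tag{6}$$

For the inner level, $\Omega/(\alpha\kappa)$ is the logarithm of an average of $2|\mathcal Z|$ exponentials. A play moves each exponent by at most $1/\sqrt\kappa$. Hoeffding's lemma therefore gives
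$$\Omega(H_{i,t})-\Omega(H_{i,t-1})\le\langle q_{i,t},y_{i,t}\rangle+\frac\alpha2\mathbf 1\{q_{i,t}\ne\bot\}.\tag{7}$$

For the query weights, let $r(q)=R_{i,t}(q)-R_{i,t-1}(q)$ and $r(\bot)=0$, so that $|r|\le4$. Then $\Psi_{i,t}-\Psi_{i,t-1}=\log\mathbb E_qe^{\eta r(q)}$, where $q$ has the law of $q_{i,t}$. Using $e^s\le1+s+s^2$ for $|s|\le1$, together with $16\eta\le\alpha$, we obtain
$$\frac{\Psi_{i,t}-\Psi_{i,t-1}}\eta\le\langle\bar q_i,p_Z-e_{u_t}-y_{i,t}\rangle-5\alpha\pi_i.\tag{8}$$

Set $\xi_i=-\langle q_{i,t},p_Z-x_t-y_{i,t}\rangle+2\alpha\mathbf 1\{q_{i,t}\ne\bot\}$. If $N_t\le\alpha/\lambda$, then (6), (7) and (8) imply
$$\Gamma_t-\Gamma_{t-1}\le X_t:=\sum_i(\xi_i-\mathbb E\xi_i)+\Big\langle\sum_i\bar q_i,\ x_t-e_{u_t}\Big\rangle-3\alpha\bar N_t.\tag{9}$$

**Concentration.** Given the past, $u_t$ and the variables $\xi_i$ are independent. We have $|\xi_i|\le4$ and $\mathbb E\xi_i^2\le16\pi_i$, so $\mathbb Ee^{\lambda(\xi_i-\mathbb E\xi_i)}\le e^{16\lambda^2\pi_i}$. We also have $\|\sum_i\bar q_i\|_\infty\le\bar N_t$. Applying Hoeffding's lemma to $u_t$ yields
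$$\log\mathbb Ee^{\lambda X_t}\le\lambda\bar N_t\Big(16\lambda+\frac{\lambda\bar N_t}2-3\alpha\Big).\tag{10}$$

Call round $t$ *good* if $\lambda\Gamma_{t-1}\le2\Lambda$. This property is determined by the earlier rounds. In a good round, (5) gives $\bar N_t\le\alpha/(12\lambda)$. The right side of (10) is then nonpositive, and the Chernoff bound gives
$$\mathbb P(N_t>\alpha/\lambda)\le(e/12)^{\alpha/\lambda}\le e^{-\Lambda}.$$
The Chernoff bound also applies to round $T+1$.

Thus $\exp(\lambda\sum_{s\le t,\ s\text{ good}}X_s)$ is a nonnegative supermartingale. By its maximal inequality and a union bound, both of the following hold with probability at least $1-(T+2)e^{-\Lambda}$:

- $\lambda\sum_{s\le t,\ s\text{ good}}X_s\le\Lambda$ for every $t\le T$;
- $N_t\le\alpha/\lambda$ in every good round $t\le T+1$.

On this event, induction using (9) and $\lambda\Gamma_0\le\Lambda$ shows that every round is good. In particular, $\Gamma_T\le2\Lambda/\lambda$ and $N_{T+1}\le\alpha/\lambda$.

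**Counting.** The number of plays is at most $\Gamma_T/\alpha+N_{T+1}\le3\Lambda/(\lambda\alpha)$.

A retired analyst satisfies
$$\Omega(H_{i,T})\ge\alpha\kappa\big(2\Lambda-\log(2|\mathcal Z|)\big)\ge\alpha\kappa\Lambda,$$
so at most $2/(\lambda\alpha\kappa)$ analysts retire. Since $\kappa\le\alpha^{-2}$, the remaining calls to Solo number $N_{T+1}\le\alpha/\lambda\le1/(\lambda\alpha\kappa)$. $\blacksquare$

### B.3 Error upper bound

*Proof of Theorem 3.4.* Set $\alpha=\Lambda^4\rho\ge1/n$. If $\alpha>1/6$, answer zero to every query. Otherwise $\rho$ equals one of the last four terms of (2), and we use $\kappa\le k$ and $\kappa\le\alpha^{-2}$ to distinguish two cases.

- **Case 1:** $\rho$ is the second or third term. Then $n\ge\Lambda^4\sqrt{m\kappa}/(\varepsilon\alpha)$. We run Solo independently for every analyst.
- **Case 2:** $\rho$ is the fourth or fifth term. Then $n\ge\Lambda^4\kappa^{1/4}/(\varepsilon^{3/2}\alpha^2)$. We run Algorithm 1.

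**Analyst privacy:** In Case 1, the other analysts' outputs do not depend on $Q_i$.

In Case 2, fix all randomness except that of the outer level. By Lemma 3.2, each draw in $(u_1,\dots,u_T)$ satisfies the likelihood-ratio condition of Lemma A.1 with $\varepsilon_0=12\varepsilon\alpha/\Lambda^2$. Taking $W=T$, we have
$$\varepsilon_0^2T\log(2/\delta)\le7056\,\varepsilon^2/\Lambda\le\varepsilon^2/256.$$
The sequence is therefore $(\varepsilon,\delta)$-private with respect to $Q_i$. The output to any $j\ne i$ is a function of this sequence, $Z$, $Q_j$ and the fixed randomness. Post-processing and averaging over that randomness prove the claim.

**Data privacy:** Consider the transcript of all $u_t$, all $q_{i,t}$, and all noisy answers and selections made by Solo. The vectors $H_{i,t},x_t,y_{i,t}$, the retirements, and the final answers are functions of this transcript and the query lists.

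Given the earlier transcript, the law of $u_t$ does not depend on $Z$. Replacing one record moves each $R_{i,t}(q)$ by at most $2T/n$. It therefore moves the log-probability of each value of $q_{i,t}$ by at most
$$4\eta T/n\le\varepsilon_0:=12\Lambda/(\alpha n).$$
Each step of Solo obeys the same bound, and a call to Solo has at most $3\Lambda\kappa$ steps.

In Case 1, at most $W=3\Lambda\kappa m$ steps are charged. In Case 2, Lemma 3.3 shows that, except with probability $\delta/2$, the number of charged steps is at most
$$W=\frac{12\Lambda}{\lambda\alpha}=\frac{12\Lambda^4\sqrt\kappa}{\varepsilon\alpha^2}.$$
In both cases, the bound on $n$ gives
$$\varepsilon_0^2W\log(2/\delta)\le1728\,\varepsilon^2/\Lambda\le\varepsilon^2/256.$$
These counts hold for every input, so Lemma A.1 applies in both directions.

**Accuracy:** We first consider Solo. Each Laplace variable exceeds $\alpha$ in magnitude with probability $e^{-\Lambda}$. Each selection has score within $\alpha$ of the maximum, except with probability $2ke^{-\Lambda}$. When all selections succeed, the inequality behind (6), with step size $\alpha$, gives
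$$\max_{q\in\pm Q_i}\Big\langle q,p_Z-\frac1L\sum_lw_l\Big\rangle\le\alpha+\frac1L\sum_l\langle q_l,p_Z-w_l\rangle\le\alpha+\frac{\log|\mathcal Z|}{\alpha L}+\frac\alpha2\le2\alpha.$$

Now consider an analyst who is active after round $T$. The probability that $q_{i,T+1}=\bot$ while $\Psi_{i,T}>\Lambda$ is at most $e^{-\Lambda}$. If $\Psi_{i,T}\le\Lambda$, then $R_{i,T}(q)\le2\Lambda/\eta\le\alpha T$ for all $q\in\pm Q_i$. By the definition of $R_{i,T}$, every averaged answer then has error at most $7\alpha$.

The failure probabilities sum to $\mathrm{poly}(n,m,k,\Lambda)e^{-\Lambda}\le\delta$.

**Time complexity:** Each round takes $O(mk|\mathcal Z|)$ arithmetic operations, and $T,L=O(\Lambda^2n^2)$. $\blacksquare$

## C Proofs for Section 3.2

### C.1 Gaussian preliminaries

We use three standard facts.

- **(G1)** Let $p$ be the density of $\mathcal N(0,\Sigma)$. For $j\ne j'$, the derivative of $p$ with respect to the common value $\Sigma_{jj'}=\Sigma_{j'j}$ is $\partial_j\partial_{j'}p$ [18].
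- **(G2)** An $a\times b$ matrix $G$ of independent standard Gaussians satisfies $\mathbb E\|G\|^2\lesssim a+b$ [19].
- **(G3)** A polynomial $f$ of degree at most two in jointly Gaussian variables satisfies $\|f\|_{L^4}\le3\|f\|_{L^2}$ [13]. By Minkowski's inequality, the same bound holds for the Euclidean norm of a vector of such polynomials.

**Lemma C.1** (Resampling one block). *Let $Y\sim\mathcal N(0,\Sigma)$ have density $p$, where $\Sigma\succeq\frac34I$, and put $W=\nabla^2p(Y)/p(Y)$. Partition the coordinates into sets $I$ and $J$, and let $F=\Sigma_{JJ}^{-1}Y_J$. For fixed vectors $v$ supported on $J$ and $w$ supported on $I$,*
$$\mathbb E[v^\top Ww\mid Y_J]=0,\qquad\mathbb E[(v^\top Ww)^2\mid Y_J]\le4\|w\|^2\big(\langle v,F\rangle^2+\|v\|^2\big).$$
*Moreover, $\mathrm{Cov}(F)\preceq\frac43I$, and each coordinate of $Ww$ has mean zero and variance at most $4\|w\|^2$.*

*Proof.* Let $G=\Sigma^{-1}Y$. Then $W=GG^\top-\mathbb EGG^\top$, $\mathrm{Cov}(G)\preceq\frac43I$, and $\mathbb EGY^\top$ is the identity. Hence $G_I$ is independent of $Y_J$, and $\mathbb E[G_J\mid Y_J]=F$.

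Put $\xi=\langle w,G\rangle$ and $\zeta=\langle v,G_J-F\rangle$. This centered Gaussian pair is independent of $Y_J$, with variances at most $\frac43\|w\|^2$ and $\frac43\|v\|^2$. We have
$$v^\top Ww=\langle v,F\rangle\xi+(\zeta\xi-\mathbb E\zeta\xi).$$
Given $Y_J$, the two summands are centered and uncorrelated. The conditional bounds now follow from $\mathrm{Var}(\zeta\xi)\le2\,\mathrm{Var}(\zeta)\mathrm{Var}(\xi)$. The same inequality applied to $G_j\xi$ bounds the variance of $(Ww)_j$. Finally, $\mathrm{Cov}(F)=\Sigma_{JJ}^{-1}\preceq\frac43I$. $\blacksquare$

### C.2 Tracing a record or an analyst

**Proposition C.2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $N=m_0k_0$, and suppose that $b>0$ and*
$$k_0b^2\le\tfrac14,\qquad 2500/b^2\le n_0\le N.$$
*Suppose that a mechanism for $n_0$ records, $m_0$ analysts and $k_0$ queries per analyst is $(b/50)$-accurate for $\{\pm1\}$-valued queries on a universe of size at least $4N$. If it is $(1,\delta_0)$-data private and $(\varepsilon,\delta)$-analyst private, where $\varepsilon\le1$, $\delta_0^{3/4}\sqrt N\le1$ and $\delta^{3/4}\sqrt N\le\varepsilon$, then*
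$$1\le C_1\Big(\varepsilon m_0\sqrt{k_0}\,b^2+\frac{n_0b}{\sqrt N}\Big).\tag{11}$$

*Proof.* **The hard instance.** Index the queries by $j\in[N]$, and let $I_i$ be the block of indices belonging to analyst $i$. Add a further block $I_0=\{0\}$ for the labels of the records.

Draw $\mu_1,\dots,\mu_N$ independently and uniformly from $[-b,b]$, and set $\mu_0=1/2$. For any vector $v$, let $v^{(i)}$ agree with $v$ on $I_i$ and vanish elsewhere, and let $v^{(-i)}=v-v^{(i)}$. Define
$$\Sigma^+=I-\sum_{i=0}^{m_0}\mu^{(i)}\mu^{(i)\top}+\mu\mu^\top.$$
Its diagonal blocks are identity matrices, and $\Sigma^+_{jj'}=\mu_j\mu_{j'}$ when $j$ and $j'$ lie in different blocks. Since $\|\mu^{(i)}\|^2\le1/4$, we have $\Sigma^+\succeq\frac34I$. Let $\Sigma$ be its submatrix on $[N]$.

Let $L=\lceil N/n_0\rceil$ and $M=n_0L$, so that $N\le M\le2N$. Split $[M]$ into $n_0$ cells of size $L$. Independently draw $U_r$ uniformly from cell $r$, and put $U=\{U_1,\dots,U_{n_0}\}$. Given $\mu$ and $U$, draw independent columns
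$$Y_u=(B_u,A_u)\sim\mathcal N(0,\Sigma^+)\quad(u\in U),\qquad Y_u=A_u\sim\mathcal N(0,\Sigma)\quad(u\notin U),$$
where $B_u\in\mathbb R$ and $A_u\in\mathbb R^N$. On the universe $[M]\times\{\pm1\}$, define the records and queries by
$$z_r=(U_r,\operatorname{sign}B_{U_r}),\qquad q_j(u,s)=s\cdot\operatorname{sign}(A_{u,j}).$$

**Accuracy forces correlation.** Given $\mu$, the true answer to $q_j$ is an average of $n_0$ independent signs, each with mean $\frac2\pi\arcsin(\mu_j/2)$. Apply the $\pi$-Lipschitz map $s\mapsto2\sin(\pi s/2)$ to the mechanism's answer, clip the result to $[-b,b]$, and call it $a_j$. Then
$$\mathbb E|a_j-\mu_j|\le\pi\Big(\frac b{50}+\frac1{\sqrt{n_0}}\Big)+\frac{2b}{100}\le\frac b6.$$
Since $\mathbb E\mu_j^2=b^2/3$, it follows that $\mathbb E[\mu_ja_j]\ge b^2/6$.

**Splitting the score.** Let $p_u$ be the density of $Y_u$ given $(\mu,U)$, and let $W_u=\nabla^2p_u(Y_u)/p_u(Y_u)$. By (G1), for $j\in I_i$ with $i\ge1$,
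$$\partial_{\mu_j}\log p_u(Y_u)=\sum_{j'\notin I_i}(W_u)_{jj'}\,\mu_{j'},$$
where $j'=0$ occurs only if $u\in U$.

For $s$ uniform on $[-b,b]$ and smooth $f$, integration by parts gives
$$\frac2{b^2}\mathbb E[sf(s)]=\mathbb E[(1-s^2/b^2)f'(s)].$$
We apply this to $\mathbb E[a_j\mid\mu]$ as a function of $\mu_j$. Differentiation under the integral is valid because $a_j$ is bounded and the covariances are uniformly nondegenerate.

Define $v_j=(1-\mu_j^2/b^2)a_j$ for $j\in[N]$ and $v_0=0$, so that $\|v\|\le b\sqrt N$. Summing over $j$ and grouping the terms by the block containing $j'$ gives
$$\frac N3\le\frac2{b^2}\sum_{j=1}^N\mathbb E[\mu_ja_j]=\sum_{i=1}^{m_0}\mathbb ET_i+\sum_{r=1}^{n_0}\mathbb ES_r,\tag{12}$$
where
$$T_i=\sum_{u=1}^Mv^{(-i)\top}W_u\,\mu^{(i)},\qquad S_r=v^\top W_{U_r}\,\mu^{(0)}.$$
The statistic $T_i$ does not involve the answers given to analyst $i$. This is the purpose of the identity blocks in $\Sigma^+$.

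**The analyst terms.** Fix $i\ge1$. Condition on $\mu$, on $U$, and on all coordinates outside $I_i$ in every column. This fixes the data set and the other analysts' queries.

Draw a conditionally independent copy of the coordinates in $I_i$, run the mechanism on that copy, and let $v'$ be the resulting version of $v$. Define $T_i'$ by replacing $v$ with $v'$ in $T_i$, keeping the original matrices $W_u$. Analyst privacy applies to each pair consisting of an original block and a copy. Averaging over these pairs gives $T_i\approx_{\varepsilon,\delta}T_i'$.

Under this conditioning, the original columns are independent of one another and of $v'$. Apply Lemma C.1 to each column with $I=I_i$. Let $F$ be the matrix whose columns are the resulting vectors $F_u$, restricted to $[N]\setminus I_i$. Given $(\mu,U)$, its columns are independent centered Gaussians with one of two covariance matrices, each at most $\frac43I$. By (G2), $\mathbb E\|F\|^2\lesssim N$. Hence $\mathbb ET_i'=0$, and
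$$\mathbb ET_i'^2\le4k_0b^2\cdot b^2N\big(\mathbb E\|F\|^2+M\big)\lesssim k_0b^4N^2.$$

Both $|T_i|$ and $|T_i'|$ are at most $b\sqrt N\,\|V\|$, where $V_j=\sum_u(W_u\mu^{(i)})_j$ for $j\in[N]$. Given $(\mu,U)$, each $V_j$ is a centered Gaussian polynomial of degree two with variance at most $4Mk_0b^2$. By (G3),
$$\|T_i\|_{L^4},\ \|T_i'\|_{L^4}\lesssim\sqrt{k_0}\,b^2N^{3/2}.$$
Lemma A.2 now yields
$$|\mathbb ET_i|\lesssim\sqrt{k_0}\,b^2N\big(\varepsilon+\delta^{3/4}\sqrt N\big)\lesssim\varepsilon\sqrt{k_0}\,b^2N.\tag{13}$$

**The record terms.** Fix $r$. Condition on $\mu$, on $A=(A_u)_{u\le M}$, and on $(U_s,B_{U_s})$ for all $s\ne r$. This fixes the queries and the other records. The marginal law of $A_u$ does not depend on whether $u\in U$, and different cells are independent given $\mu$. Thus $U_r$ remains uniform on its cell, and $B_{U_r}$ has its Gaussian conditional law given $A_{U_r}$.

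Run the mechanism on a conditionally independent copy of $(U_r,B_{U_r})$ to obtain $v'$, and set $S_r'=v'^\top W_{U_r}\mu^{(0)}$. Data privacy gives $S_r\approx_{1,\delta_0}S_r'$.

Apply Lemma C.1 with $I=\{0\}$, so that now $F_u=\Sigma^{-1}A_u$. We obtain $\mathbb ES_r'=0$ and
$$\mathbb ES_r'^2\le\frac1L\,\mathbb E\sum_{u\in\text{cell }r}\langle v',F_u\rangle^2+b^2N.$$
The triple $(v',A,\mu)$ has the same law as $(v,A,\mu)$, so we may replace $v'$ by $v$ on the right. Let $F$ now denote the matrix with these columns $F_u$. Summing over $r$ and using (G2) and $L\ge N/n_0$,
$$\sum_r\mathbb ES_r'^2\le b^2N\Big(\frac{\mathbb E\|F\|^2}L+n_0\Big)\lesssim b^2Nn_0.$$
By Cauchy–Schwarz, $\sum_r\mathbb E|S_r'|\lesssim n_0b\sqrt N$.

Both $|S_r|$ and $|S_r'|$ are at most $b\sqrt N\,\|W_{U_r}\mu^{(0)}\|$, so (G3) bounds their $L^4$ norms by $O(bN)$. Lemma A.2 gives
$$\sum_r|\mathbb ES_r|\lesssim n_0b\sqrt N\big(1+\delta_0^{3/4}\sqrt N\big)\lesssim n_0b\sqrt N.\tag{14}$$

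Substituting (13) and (14) into (12) and dividing by $N$ proves (11). $\blacksquare$

### C.3 Error lower bound

*Proof of Theorem 3.5.* We first reduce to a constant level of data privacy. Let $g=\lfloor1/\varepsilon\rfloor$ and $n_0=\lfloor n/g\rfloor$. Then $1\le n_0\le2\varepsilon n$ and $gn_0\ge n/2$.

Given $n_0$ records, repeat each one $g$ times, and fill the remaining positions with a dummy element on which every query equals $1$. Run the given mechanism, subtract the dummy contribution, and rescale. The resulting mechanism is $2\alpha$-accurate and $(\varepsilon,\delta)$-analyst private. By group privacy, it is $(1,\delta_0)$-data private with
$$\delta_0=3\delta/\varepsilon\le0.03/n.$$
Unused analysts and query slots can be filled with constant queries.

Put $b=c_1\rho$, where $c_1\le1/4$ is a small absolute constant chosen below.

**Case 1: $n_0\ge2500/b^2$.** Let $\kappa=\min\{k,\rho^{-2}\}$. The last four terms of (2) give
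$$(\varepsilon n\rho)^2\le\min\Big\{m\kappa,\ \frac{\sqrt\kappa}{\varepsilon\rho^2}\Big\},\qquad\varepsilon n\rho\le n^{3/5}\varepsilon^{2/5}.\tag{15}$$
Choose
$$k_0=\min\{k,\lfloor1/(4b^2)\rfloor\}\ge\kappa,\qquad m_0=\big\lceil(4C_1n_0b)^2/k_0\big\rceil,\qquad N=m_0k_0.$$
Since $(n_0b)^2\ge n_0\ge k_0$, we have
$$n_0\le(4C_1n_0b)^2\le N\le2(4C_1n_0b)^2\le128\,C_1^2c_1^2(\varepsilon n\rho)^2.$$
Fix $c_1$ so that $128C_1^2c_1^2\le1/(4C_1)$.

By (15), we then have $m_0\le m$ and $\sqrt N\le n^{3/5}\varepsilon^{2/5}$. The latter bound gives $\delta^{3/4}\sqrt N\le\varepsilon$, $\delta_0^{3/4}\sqrt N\le1$, and $4N+1\le5n^2\le|\mathcal Z|$. Furthermore,
$$\varepsilon m_0\sqrt{k_0}\,b^2=\frac{\varepsilon Nb^2}{\sqrt{k_0}}\le\frac1{4C_1},\qquad\frac{n_0b}{\sqrt N}\le\frac1{4C_1}.$$
If $2\alpha\le b/50$, Proposition C.2 would give $1\le1/2$. Hence $\alpha>c_1\rho/100$.

**Case 2: $n_0<2500/b^2$.** Here $\rho\lesssim1/\sqrt{n_0}$, and (2) also gives $\rho\le2\sqrt{mk}/n_0$. Let $K$ be the largest power of two not exceeding $\min\{mk,n_0\}$. Then $\rho\lesssim\sqrt K/n_0$. In this range data privacy alone forces the bound, by the reconstruction attack of [4, 8], which we recall.

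Draw $s\in\{\pm1\}^K$ uniformly, and take the records $(r,s_r)$ for $r\le K$, padded with dummies. Ask the queries $q_j(r,s')=\mathsf H_{jr}s'$, where $\mathsf H$ is a $K\times K$ Hadamard matrix. After the dummy contribution is removed, the answer vector $a$ satisfies $\|a-\mathsf Hs/n_0\|_\infty\le2\alpha$ with probability at least $0.99$. On that event, $\hat s=n_0\mathsf H^\top a/K$ satisfies $\|\hat s-s\|^2\le(2\alpha n_0)^2$.

If $2\alpha\le\sqrt K/(10n_0)$, the signs of $\hat s$ therefore disagree with $s$ on an expected fraction of at most $0.02$ of the coordinates. But $(1,\delta_0)$-data privacy forces each sign to be wrong with probability at least $(1-\delta_0)/(1+e)>1/4$. Hence $\alpha>\sqrt K/(20n_0)\gtrsim\rho$. $\blacksquare$

## D Limitations

**Model.** Algorithm 1 receives all query lists at once and requires $\delta>0$. Its guarantees are stated for exact real arithmetic.

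**Tightness.** The upper and lower bounds differ by a factor $O(\log^4(nmk|\mathcal Z|/\delta))$. The lower bound assumes $\delta\le\varepsilon/(100n)$ and $|\mathcal Z|\ge5n^2$. Some condition on the universe is necessary, because on a small universe a noisy histogram is accurate and does not depend on the queries.

**Computation.** As with private multiplicative weights, the running time is polynomial in $|\mathcal Z|$, and so it can be exponential in the number of attributes of a record.
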